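# The exact minimizer of the average check loss in the single-index coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum average check loss estimator is defined by minimizing a kernel-weighted criterion, but it is computed and analysed through an iteration that freezes the weights. We ask what the minimizer itself does. We assume a smooth positive density with exponentially decaying tails for the index covariates, bounded regressors and local coefficients, location-scale errors, and a bandwidth $h\asymp n^{-\delta}$ with $1/6<\delta<1/4$. The minimizer has an explicit $h^2$ bias term, which heteroscedasticity can make nonzero and which then dominates $n^{-1/2}$. For errors with Pareto-type tails we find the rate exponent at every tail index in $(0,2)$ and, above a threshold, a limit law with a stable component. At $\delta=1/5$, homoscedastic Cauchy errors give the rate $n^{-1/5+o_p(1)}$, and there is no polynomial rate when the tail index is at most $5/7$. Transposing the weight matrix removes both defects: the global minimizer is then root-$n$ normal with no moment condition on the errors.

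**Keywords** Single-index coefficient model · Quantile regression · MAVE · Asymptotic bias · Stable law · BIC

## 1 Introduction

Consider the single-index coefficient model
$$Y=g(\theta_0^TX)^TZ+\varepsilon,\qquad P(\varepsilon<0\mid X,Z)=\tau,\tag{1}$$
where $X\in\mathbb R^p$ with $p\ge2$, $Z\in\mathbb R^d$, $|\theta_0|=1$, and $g$ is an unknown vector function. The case $Z\equiv1$ is the single-index model.

A standard way to fit such models is the minimum average variance estimation (MAVE) of Xia et al. (2002). One fits a local linear model around each observation, normalizes the kernel weights within each window, and chooses the index with the smallest total loss. Wu et al. (2010) used this idea with the check loss. Zhao et al. (2017a) extended it to (1) under the name MACLE. They state root-$n$ normality for $h\asymp n^{-\delta}$, $1/6<\delta<1/4$, and report good performance under heteroscedastic and Cauchy errors.

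However, their proof concerns an iteration in which the weights are held fixed while the index is updated. So do the analyses of Xia (2006) and Kong and Xia (2012). The spline estimators of Ma and He (2016) and Zhao et al. (2017b) involve no such weights. Fertl and Bura (2022) minimize a related criterion together with its weights and prove consistency, and Xu et al. (2026) study fixed smoothing in a different, likelihood-type criterion. We know of no limit law or sharp rate for the minimizer of the MAVE or MACLE criterion.

In this paper we show that the minimizer and the iteration can differ at first order. The weights sum to one within each window, but the total weight received by an observation depends on the index. The criterion can therefore be lowered by turning the index so as to give less weight to noisy observations. Our results use the bandwidths above, smooth designs with exponentially decaying tails, bounded $Z$, bounded local coefficients and location-scale errors.

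- The minimizer has an $h^2$ bias term. When this term is nonzero, no bandwidth in the range gives the root-$n$ rate.
- For errors with Pareto-type tails we determine the rate exponent. Even under homoscedasticity, the root-$n$ rate fails when the tail index is below $2/(2-3\delta)$.
- With transposed weights, the global minimizer is root-$n$ normal. This needs no error moments, trimming or starting value.

Section 2 defines the estimators, and Sect. 3 gives their asymptotic properties. Section 4 draws a consequence for variable selection. The conditions and proofs are in the Appendix.

## 2 Estimation methodology

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1). Put $\rho_\tau(t)=t\psi_\tau(t)$, where $\psi_\tau(t)=\tau-I(t<0)$. For a unit vector $\theta$, write
$$U_i=\theta^TX_i,\qquad K_{ij}=K\{(U_i-U_j)/h\},\qquad S_j=\sum_lK_{lj},\qquad \omega_{ij}=K_{ij}/S_j.$$
The average check loss, with the local coefficients profiled out, is
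$$L(\theta)=\sum_{j=1}^n\ \min_{|a|,|b|\le B}\ \sum_{i=1}^n\omega_{ij}\,\rho_\tau\big(Y_i-\{a+b(U_i-U_j)\}^TZ_i\big),\tag{2}$$
where $B$ is a fixed constant. Let $\hat\theta$ be a global minimizer of $L$ on the unit sphere. As $L$ is even, we choose signs so that $\theta^T\theta_0\ge0$ throughout.

The usual iteration alternates two steps.

- **Step 1.** Given $\theta$, compute the weights and the inner minimizers $(\hat a_j,\hat b_j)$ in (2).
- **Step 2.** Keeping these fixed, minimize $\sum_{i,j}\omega_{ij}\rho_\tau(Y_i-\{\hat a_j+\hat b_j(X_i-X_j)^T\vartheta\}^TZ_i)$ over unit vectors $\vartheta$.

We call $\theta$ a *fixed point* if $\vartheta=\theta$ solves Step 2.

Subtracting $\rho_\tau(\varepsilon_i)$ from each loss in (2) gives
$$L(\theta)=M(\theta)+R(\theta),\qquad R(\theta)=\sum_{i=1}^n\rho_\tau(\varepsilon_i)W_i(\theta),\qquad W_i(\theta)=\sum_{j=1}^n\omega_{ij}.\tag{3}$$
The term $M$ measures fit and contains only bounded loss differences. The term $R$ does not involve $g$ or $\theta_0$, and Step 2 ignores it.

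This suggests the *transposed weights*
$$\omega^*_{ij}=\omega_{ji}=K_{ij}/S_i.$$
With them every $W_i$ equals one, so $R$ is constant. We denote the resulting criterion by $L^*$ and its global minimizer by $\hat\theta^*$.

*Remark 1* Let $|Y_1|\to\infty$ with the other data fixed. Then $L(\theta)=\rho_\tau(Y_1)W_1(\theta)+O(1)$ uniformly in $\theta$. Every limit point of $\hat\theta$ therefore minimizes $W_1$, a function that involves none of the responses.

*Remark 2* The sum $W_i$ is the multiplicative correction factor for kernel density estimates of Jones et al. (1995), where its bias and its equivalent kernel already appear. Normalizing at the data point, as $\omega^*$ does, is the "internal" normalization discussed by Jones et al. (1994). What matters here is how $W_i$ varies with $\theta$.

## 3 Asymptotic properties

We first give some notation. Let $U^0=\theta_0^TX$, and let $\lambda=\lambda(X,Z)$ be the conditional density of $\varepsilon$ at zero. Put $\Omega(x)=E(\lambda ZZ^T\mid X=x)$ and
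$$\Lambda(u)=E\{\Omega(X)\mid U^0=u\}^{-1}E\{\Omega(X)g'(u)X^T\mid U^0=u\},$$
$$\xi=\{g'(U^0)X^T-\Lambda(U^0)\}^TZ.$$
The matrices $\mathcal G=E(\lambda\xi\xi^T)$ and $\mathcal G_0=E(\xi\xi^T)$ have null space spanned by $\theta_0$. With $\mathcal G^+$ the Moore–Penrose inverse, set
$$\Sigma=\tau(1-\tau)\mathcal G^+\mathcal G_0\mathcal G^+,\qquad \mathcal N_n=n^{-1/2}\mathcal G^+\sum_i\psi_\tau(\varepsilon_i)\xi_i.$$

**Theorem 1** *Suppose that conditions A.1–A.4 in the Appendix hold. Let $\tilde\theta$ be either $\hat\theta^*$ or an estimator that, with probability tending to one, is a fixed point with $|\tilde\theta-\theta_0|\le n^{-c}h$, for some $c>0$. Then*
$$\sqrt n(\tilde\theta-\theta_0)=\mathcal N_n+o_p(1)\xrightarrow{\mathcal L}N(0,\Sigma).$$

When $\lambda$ and $\Omega$ depend only on the index, $\Sigma$ is the covariance in Zhao et al. (2017a), with the inverse read as a generalized inverse. We do not study whether the iteration converges.

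We now turn to $\hat\theta$. Under condition A.5, $\varepsilon=\sigma(X)e$ with $e$ independent of $(X,Z)$. Put $\eta=\rho_\tau(e)$. We say that the errors have *tail index* $\alpha\in(0,2)$ if $P(\eta>t)\sim c_0t^{-\alpha}$ for some $c_0>0$. Define
$$\gamma_n=n^{1/\alpha-3/2}h^{-3/2},\qquad \alpha_1=\frac2{2-3\delta},\qquad \alpha_2=\frac2{3-5\delta}.$$
Thus $\gamma_n\asymp n^{-1/2}$ at $\alpha=\alpha_1$, and $\gamma_n\asymp h$ at $\alpha=\alpha_2<\alpha_1$.

Let $f_\theta$ be the density of $\theta^TX$ and $\mu_2=\int t^2K(t)\,dt$. Gradients in $\theta$ are taken along the sphere. If $E\eta<\infty$, put
$$\beta=\frac{\mu_2}2\,\mathcal G^+\,\nabla_\theta E\left\{\rho_\tau(\varepsilon)\frac{f_\theta''(\theta^TX)}{f_\theta(\theta^TX)}\right\}\Big|_{\theta=\theta_0},\tag{4}$$
and otherwise put $\beta=0$.

Finally, let $H=K-K*K$ and let $X'$ be an independent copy of $X$. Given $X$, let $\Upsilon$ be centred normal with covariance
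$$\frac{\sigma(X)^2\int (H')^2}{f_{\theta_0}(U^0)}\,E\{(X-X')(X-X')^T\mid X,\ \theta_0^TX'=U^0\}.$$
Take independent copies $\Upsilon_k$ of $\Upsilon$ and, independently, the points $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process. The series
$$\mathcal S=\mathcal G^+\sum_{k\ge1}(c_0/\Gamma_k)^{1/\alpha}\Upsilon_k$$
is symmetric $\alpha$-stable (LePage et al. 1981) and is nondegenerate on $\theta_0^\perp$.

**Theorem 2** *Suppose that A.1–A.5 hold.*

(1) *If $P(\eta>t)=O(t^{-\alpha})$ for some $\alpha>\alpha_1$, then*
$$\sqrt n(\hat\theta-\theta_0-h^2\beta)\xrightarrow{\mathcal L}N(0,\Sigma).$$

(2) *If the errors have tail index $\alpha\in(\alpha_2,2)$, then*
$$\hat\theta-\theta_0=n^{-1/2}\mathcal N_n+h^2\beta+\gamma_n\mathcal S_n+o_p(n^{-1/2}+\gamma_n),$$
*where $(\mathcal N_n,\mathcal S_n)$ converges in law to a pair of independent $N(0,\Sigma)$ and $\mathcal S$ vectors.*

For heavier tails, the minimizer is displaced by more than a bandwidth.

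**Theorem 3** *Suppose that A.1–A.5 hold and the errors have tail index $\alpha\le\alpha_2$. Then*
$$|\hat\theta-\theta_0|=n^{o_p(1)}\min\big[1,\ \max\{(h\gamma_n)^{1/2},\ n^{1/\alpha-1}h^2\}\big].$$

If $\sigma$ is constant, then $\beta=0$ because $\int f_\theta''=0$. In that case, at the usual bandwidth $h\asymp n^{-1/5}$, the two theorems give $|\hat\theta-\theta_0|=n^{-\kappa+o_p(1)}$ with the following exponents.

| Tail index | $\kappa$ |
|---|---|
| $10/7\le\alpha<2$ | $1/2$ |
| $1\le\alpha\le10/7$ | $6/5-1/\alpha$ |
| $5/7\le\alpha\le1$ | $7/10-1/(2\alpha)$ |
| $0<\alpha\le5/7$ | $0$ |

Cauchy errors have $\alpha=1$ and $\kappa=1/5$. By Theorem 1, the transposed estimator has $\kappa=1/2$ in every row.

*Remark 3* For $X\sim N(0,I_p)$ and $E\eta<\infty$, Stein's identity turns (4) into
$$\beta=\mu_2\,E(\eta)\,\mathcal G^+E\{\nabla^2\sigma(X)\}\,\theta_0.$$
So the bias is governed by the average Hessian of the noise scale, the matrix underlying the principal Hessian directions of Li (1992).

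For example, let $Z$ be independent of $X$, let $\theta_{01}\ne0=\theta_{0p}$, and let $\sigma(x)=1+\varsigma\cos(x_1+x_p)$. As $\varsigma\to0$, $\mathcal G$ tends to a multiple of $I_p-\theta_0\theta_0^T$. Hence the last coordinate of $\beta$ is nonzero for small $\varsigma\ne0$. The minimizer then gives an irrelevant covariate a coefficient of order $h^2$, which is larger than $n^{-1/2}$ for every bandwidth in A.1.

*Remark 4* The same bias occurs for single-index MAVE with bounded errors of conditional mean zero. Take $\rho(t)=t^2/2$, $\psi(t)=t$ and $\lambda=1$, and drop the assumptions on the error density. Theorems 1 and 2(1) then hold with $\Sigma=\mathcal G^+E(\varepsilon^2\xi\xi^T)\mathcal G^+$. Their proofs use the loss only through (6) below, the scarcity of residuals at a kink, and the factorization $\rho(\varepsilon)=\sigma(X)\rho(e)$, in which $\sigma$ becomes $\sigma^2$.

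## 4 Variable selection

The term $R$ also matters when the criterion is used only to compare fits. Let $\mathcal A$ be a proper subset of $\mathcal F=\{1,\dots,p\}$ containing the support of $\theta_0$. Let $\tilde\theta_{\mathcal A}$ and $\tilde\theta_{\mathcal F}$ be estimators as in Theorem 1, computed from the corresponding coordinates of $X$. For either set $\mathcal B$, define
$$\mathrm{BIC}(\mathcal B)=\log L(\tilde\theta_{\mathcal B})+|\mathcal B|\,\frac{\log n}{n}.$$

**Theorem 4** *Under the assumptions of Theorem 2(1), suppose that $\beta$ has a nonzero coordinate outside $\mathcal A$. Then*
$$P\{\mathrm{BIC}(\mathcal F)<\mathrm{BIC}(\mathcal A)\}\to1/2.$$
*If $L$ is replaced by $L^*$, this probability tends to zero, whatever the value of $\beta$.*

The BIC of Zhao et al. (2017a) uses the same weights but evaluates each fit at the observation's own index. Theorem 4 is proved only for the profiled criterion (2).

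## Appendix

We use the following conditions.

- **A.1** $K$ is an infinitely differentiable symmetric probability density that vanishes outside $[-1,1]$, with $K(0)>0$. Also $h\asymp n^{-\delta}$ with $1/6<\delta<1/4$.
- **A.2** $X$ has a positive, infinitely differentiable density $f$. It satisfies $f(x)\le Ce^{-|x|/C}$ and $|\nabla^kf(x)|\le C_k(1+|x|)^{C_k}f(x)$ for every $k$.
- **A.3** $g$ is nonconstant, $g''$ is bounded and continuous, $\sup|g|<B$ and $\sup|g'|<B$.
- **A.4** $Z$ is bounded. The conditional density of $\varepsilon$ is bounded and Lipschitz, uniformly in $(X,Z)$, and $\lambda$ is bounded away from zero. The matrix function $\Omega$ is Lipschitz, with eigenvalues bounded away from zero.
- **A.5** $\varepsilon=\sigma(X)e$ with $e$ independent of $(X,Z)$. The function $\sigma$ is bounded away from zero, and it and each of its derivatives are bounded.

*Remark 5* Condition A.2 covers finite mixtures of nondegenerate normal laws. It replaces the compact support assumed by Zhao et al. (2017a). A boundary would add design-dependent terms to $W_i$, which we do not treat. Condition A.4 allows $X$ and $Z$ to be dependent.

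**Notation.** We write $x_n\ll y_n$ if $x_n=O(n^{-c}y_n)$ for some $c>0$. Borrowing a device from random matrix theory, we write $x\prec y$, $y\succ x$ or $x=O_\prec(y)$ if, for every $\epsilon>0$, with probability tending to one, $|x|\le n^\epsilon y$ for all values of the indices and parameters at once. Put
$$r=|\theta-\theta_0|,\qquad \pi_n=h^{-1}+nh^4,\qquad \mathcal E(r)=(\pi_n+nr^2)/h.$$
By A.1, $\pi_n/h\ll\sqrt n$ and $\pi_n\ll nh^2$.

We work on the event $\max_i|X_i|\le\log^2n$, and index values range over $|u|\le2\log^2n$. The excluded region contributes less than any negative power of $n$ to the expectations below.

Condition A.2 implies $f(x)\ge\exp\{-C(1+|x|)^C\}$. Together with the upper bound on $f$, this shows that the moments of $X$ given $\theta^TX=u$ grow at most polynomially in $|u|$. Write $f_\theta(u)=\int f\{O_\theta(u,y)\}\,dy$, where $O_\theta$ is a locally smooth rotation with first column $\theta$, and differentiate. Every derivative in $(\theta,u)$ of $\log f_\theta(u)$ and of $\sigma_\theta(u)=E\{\sigma(X)\mid\theta^TX=u\}$ is then bounded by a polynomial in $|u|$. So is the local Lipschitz constant of $E\{\phi(X)\mid\theta^TX=u\}$, whenever $\phi$ and its local Lipschitz constant grow polynomially. Moreover $f_\theta(\theta^Tx)\ge f(x)/\{C(1+|x|)^C\}$.

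Set $N(u)=1+nhf_\theta(u)$, $N_i=N(U_i)$ and $\bar N_i=1+nhf(X_i)$. The last bound and Markov's inequality give
$$N_i\succ\bar N_i,\qquad \sum_i\bar N_i^{-1}\prec h^{-1}.\tag{5}$$
Over a distance $O(h)$, the function $N$ changes by a factor $1+O_\prec(h)$.

Let $\psi_i=\psi_\tau(\varepsilon_i)$ and $\ell_i(t)=\rho_\tau(\varepsilon_i-t)-\rho_\tau(\varepsilon_i)$. Let $s$ be a subgradient of $\rho_\tau$ at $\varepsilon_i-t$; it is bounded. For bounded $t$, with expectations given $(X_i,Z_i)$, A.4 yields
$$|\ell_i(t)|\le C|t|,\quad E\ell_i(t)\asymp t^2,\quad Es=-\lambda_it+O(t^2),\quad E(s-\psi_i)^2\le C|t|.\tag{6}$$

We have $\xi^T\theta_0=0$. For nonzero $t\perp\theta_0$,
$$t^T\mathcal Gt\ge cE\{|g'(U^0)|^2\operatorname{Var}(t^TX\mid U^0)\}>0,$$
and likewise for $\mathcal G_0$. This proves the claim about null spaces.

Three standard tools will be used repeatedly.

**(T1)** Consider a sum of independent, or conditionally independent, terms indexed by a parameter of fixed dimension. Suppose the diameter of the parameter set and the Lipschitz constants are polynomial in $n$. Bernstein's inequality on a grid shows that the sum differs from its mean by $O_\prec(V^{1/2}+m)$, where $V$ bounds its variance and $m\ge n^{-C}$ bounds its terms.

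The same grid shows that only $O_\prec(1)$ of the residuals $Y_i-\{a+b(U_i-u)\}^TZ_i$ lie within $n^{-2}$ of zero, uniformly in $(\theta,u,a,b)$. So the bound also covers terms containing subgradients at these residuals, however they are chosen.

**(T2)** Let $\nu$ be the counting measure of $U_1,\dots,U_n$ minus its mean. If $J$ is an interval of length $O(h)$ containing $u$, then $\nu(J)\prec N(u)^{1/2}$, by Bernstein's inequality and monotonicity in the endpoints. Integration by parts gives, even for random $\phi$,
$$\int_J\phi\,d\nu\prec N(u)^{1/2}\sup_J(|\phi|+h|\phi'|).$$

**(T3)** Let $F$ be a function on the sphere with $F\prec b_n$, where $b_n\ge n^{-C}$ is free of $\theta$. If $\|F\|_{C^m}\prec n^Ch^{-m}$ for every $m$, then $\nabla^kF\prec h^{-k}b_n$. This follows from $\|F\|_{C^k}\le C\|F\|_\infty^{1-k/m}\|F\|_{C^m}^{k/m}$ with $m$ large.

In Lemmas 1–3, $w$ stands for either $\omega$ or $\omega^*$, and $M$ and $W_i$ are formed from $w$. Window $j$ is the set of $i$ with $|U_i-U_j|\le h$.

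**Lemma 1** *Under A.1–A.2, window $j$ has $O_\prec(N_j)$ members, and*
$$w_{ij}=\frac{K_{ij}}{N_j}\{1+O_\prec(h+N_j^{-1/2})\},\qquad w_{ij}\succ\frac{K_{ij}}{N_j},$$
$$\nabla^kw_{ij}\prec\frac1{h^kN_j},\qquad W_i-1\prec h+N_i^{-1/2}.$$

*Proof* By (T2), $S_j=N_j\{1+O_\prec(h^2+N_j^{-1/2})\}$. This gives $S_j\ge N_j/2$ when $N_j\ge n^\epsilon$, and $S_j\ge K(0)$ always. Hence $S_j\succ N_j$. The count follows from (T2), and it gives $\nabla^kS_j\prec h^{-k}N_j$. All the assertions now follow from the slow variation of $N$. □

**Lemma 2** *Under A.1–A.4, $M(\theta)\prec\pi_n+nr^2$ and $nr^2\prec\max\{M(\theta),0\}+\pi_n$.*

*Proof* Put
$$v_{ij}=a+b(U_i-U_j)-g(U_i^0),\qquad Q_j=\sum_iw_{ij}|v_{ij}|^2,\qquad F_j=\sum_iw_{ij}\ell_i(v_{ij}^TZ_i),$$
so that $M=\sum_j\min_{a,b}F_j$. Given the $X$'s, $F_j$ has mean of exact order $Q_j$, variance $O_\prec(Q_j/N_j)$ and terms $O_\prec(1/N_j)$. By (T1),
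$$cQ_j-O_\prec(1/N_j)\le F_j\le CQ_j+O_\prec(1/N_j).\tag{7}$$
The choice $(a,b)=(g(U_j),g'(U_j))$ gives $v_{ij}\prec h^2+r$ in window $j$. Thus $\min F_j\prec\zeta_j^2$, where
$$\zeta_j=N_j^{-1/2}+h^2+r,\qquad \sum_j\zeta_j^2\prec\pi_n+nr^2.\tag{8}$$
This proves the first bound.

For the second, choose a component $g_k$ and an interval $[u_0-\varrho,u_0+\varrho]$ on which $|g_k'|\ge c$. Write $\theta_0=\theta\cos\varphi+\vartheta\sin\varphi$ with $\vartheta$ a unit vector orthogonal to $\theta$. Then $\sin\varphi\asymp r$.

On the square of side $\varrho$ centred at $u_0(\cos\varphi,\sin\varphi)$, the density of $(\theta^TX,\vartheta^TX)$ is bounded below and $U^0$ lies in the chosen interval. Therefore
$$f_\theta(u)\operatorname{Var}\{g_k(U^0)\mid\theta^TX=u\}\ge cr^2\qquad\text{for }|u-u_0\cos\varphi|\le\varrho/2.$$
At least $cn$ of the $U_j$ lie in the middle half of this range. For each of them, (T1) gives $\sum_iK_{ij}|v_{ij}|^2\ge cnhr^2-O_\prec(1)$ for all $(a,b)$. Now use Lemma 1 and sum (7) over $j$. □

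**Lemma 3** *Assume A.1–A.4 and $r\le h$. For any inner minimizers $(\hat a_j,\hat b_j)$ and any subgradients $s_{ij}$ of $\rho_\tau$ at their residuals,*
$$T:=\sum_{i,j}w_{ij}s_{ij}(X_i-X_j)\hat b_j^TZ_i=\sum_i\psi_i\xi_i-n\mathcal G(\theta-\theta_0)+O_\prec\{\mathcal E(r)\}.$$
*The upper one-sided derivative of $M$ in any unit tangent direction $t$ is at most*
$$t^T\Big\{n\mathcal G(\theta-\theta_0)-\sum_i\psi_i\xi_i\Big\}+O_\prec\{\mathcal E(r)\}.$$

*Proof* By (8), we may discard errors of size $O_\prec(\zeta_j^2/h)$ in window $j$. Since $\zeta_j\ge h^2$, this includes $h\zeta_j$ and $(\zeta_j/N_j)^{1/2}$.

*Size of the local fits.* By (7), $Q_j\prec\zeta_j^2$ at the minimizer. When $N_j\ge n^\epsilon$, (T2) shows that the matrix
$$N_j^{-1}\sum_iK_{ij}(1,t_{ij})^T(1,t_{ij}),\qquad t_{ij}=(U_i-U_j)/h,$$
is close to $\operatorname{diag}(1,\mu_2)$. When $N_j<n^\epsilon$, we use the bound $B$ instead. In both cases
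$$|\hat a_j-g(U_j)|+h|\hat b_j-g'(U_j)|\prec\zeta_j,$$
and so $v_{ij}\prec\zeta_j$ in window $j$.

*Recentring.* When $N_j\ge n^\epsilon$, $\hat a_j$ is an interior point. Its first-order condition, and the count of zero residuals in (T1), give $\sum_iw_{ij}s_{ij}Z_i\prec1/N_j$. This bound is trivial in the other windows.

In $T$ we may therefore replace $X_j\hat b_j^T$ by $\Lambda(U_j^0)^T$. The vector multiplying $w_{ij}s_{ij}$ becomes $\xi_i+D_{ij}Z_i$, where
$$D_{ij}=X_i\{\hat b_j-g'(U_i^0)\}^T+\Lambda(U_i^0)^T-\Lambda(U_j^0)^T\prec\zeta_j/h.$$

*Linearization.* Put $\Xi(x)=\Omega(x)\{g'(u)x^T-\Lambda(u)\}$ with $u=\theta_0^Tx$. Apply (6) and (T1) given the $X$'s, uniformly in $(a,b)$. This gives
$$\sum_iw_{ij}s_{ij}D_{ij}Z_i\prec(\zeta_j+N_j^{-1/2})\zeta_j/h,$$
$$\sum_iw_{ij}(s_{ij}-\psi_i)\xi_i=-\sum_iw_{ij}\Xi(X_i)^Tv_{ij}+O_\prec\{\zeta_j^2+(\zeta_j/N_j)^{1/2}\}.$$
Next write
$$v_{ij}=\chi_j(U_i)+g'(U_i^0)X_i^T(\theta-\theta_0)+O_\prec(r^2),$$
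where $\chi_j(u)=\hat a_j+\hat b_j(u-U_j)-g(u)\prec\zeta_j$ in the window.

By construction $E\{\Xi(X)\mid U^0\}=0$, so $E\{\Xi(X)\mid\theta^TX=u\}\prec r$. Apply (T1) to the $X$'s, with the window centre and $(a,b)$ as free parameters:
$$N_j^{-1}\sum_iK_{ij}\Xi(X_i)^T\chi_j(U_i)\prec\zeta_j(r+N_j^{-1/2}).$$
Replacing $K_{ij}/N_j$ by $w_{ij}$ costs $O_\prec\{\zeta_j(h+N_j^{-1/2})\}$. Summing over $j$,
$$T=\sum_iW_i\psi_i\xi_i-\sum_iW_i\,\Xi(X_i)^Tg'(U_i^0)X_i^T(\theta-\theta_0)+O_\prec\{\mathcal E(r)\}.$$

By (T1), Lemma 1 and (5), replacing $W_i$ by one in the first sum costs $O_\prec(\sqrt n\,h+h^{-1/2})$. Since $E\{\Xi(X)^Tg'(U^0)X^T\}=\mathcal G$, the second sum equals $n\mathcal G(\theta-\theta_0)+O_\prec\{r(nh+\sqrt{n/h})\}$. Both errors are $O_\prec\{\mathcal E(r)\}$.

*The derivative of $M$.* Moving $\theta$ while keeping $(\hat a_j,\hat b_j)$ fixed gives an upper bound for $M$ that is exact at $\theta$. For a suitable choice of subgradients, its one-sided derivative is
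$$-t^TT+\sum_{i,j}t^T\nabla w_{ij}\,\ell_i(v_{ij}^TZ_i).$$
By (6), (T1) and Lemma 1, window $j$ contributes $O_\prec\{(\zeta_j^2+\zeta_jN_j^{-1/2})/h\}$ to the last sum. □

*Proof of Theorem 1* The vector $v=n\mathcal G(\theta-\theta_0)-\sum_i\psi_i\xi_i$ is orthogonal to $\theta_0$. It therefore differs from its tangential part at $\theta$ by at most $r|v|\prec\mathcal E(r)$. Also $\theta_0^T(\theta-\theta_0)=-r^2/2$.

Apply Lemma 3 in the directions $\pm t$. Any minimizer of $M+R$ with $r\le h$ satisfies
$$\theta-\theta_0=n^{-1/2}\mathcal N_n-n^{-1}\mathcal G^+\nabla R(\theta)+O_\prec\{\pi_n/(nh)+r^2/h\}.\tag{9}$$
At a fixed point, each tangent $t$ has $t^TT\le0$ for some choice of subgradients. So (9) holds there with the term $\nabla R$ deleted.

For $\hat\theta^*$, $R$ is constant, and Lemma 2 gives $r\prec(\pi_n/n)^{1/2}\ll h$. In both cases of the theorem, (9) now gives $r\prec n^{-1/2}$. The remainder in (9) is then $o_p(n^{-1/2})$, and the central limit theorem finishes the proof. □

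From now on $W_i$ refers to the original weights $\omega$. Put $\sigma_i=\sigma(X_i)$ and
$$q_\theta=-\frac{\mu_2}2\frac{f_\theta''}{f_\theta},\qquad V_i=W_i-1-h^2q_\theta(U_i),\qquad G_i=\frac1{N_i}\int H\Big(\frac{U_i-y}h\Big)\nu(dy).$$

**Lemma 4** *Under A.1, A.2 and A.5, for every $k\ge0$,*
$$h^k\nabla^kV_i\prec\bar N_i^{-1/2},\qquad h^k\nabla^k(V_i-G_i)\prec h\bar N_i^{-1/2}+\bar N_i^{-1},\qquad h^k\nabla^k\sum_i\sigma_iV_i\prec\pi_n.$$

*Proof* By (T3) it suffices to take $k=0$. Write $K_{uv}=K\{(u-v)/h\}$ and
$$\bar S(v)=1+n\int K_{vy}f_\theta(y)\,dy,\qquad \tilde S(v)=\int K_{vy}\,\nu(dy).$$
Then $|\tilde S|+h|\tilde S'|\prec N^{1/2}$, and
$$\frac1{S_j}=\frac1{\bar S(U_j)}-\frac{\tilde S(U_j)}{\bar S(U_j)^2}+O_\prec(N_j^{-2}),\qquad \frac{nhf_\theta}{\bar S}=1+h^2q_\theta+O_\prec(h^4+N^{-1}).$$

Insert the first expansion in $W_i=\sum_jK_{ij}/S_j$. Write the sum over $j$ as an integral against $nf_\theta(v)\,dv+\nu(dv)$. By (T2), the part containing both $\tilde S$ and $\nu(dv)$ is $O_\prec(1/N_i)$. Hence
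$$V_i=\tilde G(U_i)+O_\prec(h^4+N_i^{-1}),\qquad \tilde G(u)=\int k_1(u,y)\,\nu(dy),\tag{10}$$
where
$$k_1(u,y)=\frac{K_{uy}}{\bar S(y)}-\int\frac{K_{uv}K_{vy}\,nf_\theta(v)}{\bar S(v)^2}\,dv.$$
The difference $k_1(u,y)-H\{(u-y)/h\}/N(u)$, and $h$ times its derivative in $y$, are $O_\prec\{(h+N^{-1})/N\}$. Also $h^3\le C(nh)^{-1/2}\le C\bar N_i^{-1/2}$. The first two bounds now follow from (T2) and (5).

For the third, split $\sigma_i$ into $\sigma_\theta(U_i)$ and $\sigma_i-\sigma_\theta(U_i)$. For fixed $\theta$, each $V_i$ is a function of $U_1,\dots,U_n$. Hoeffding's inequality given these variables, applied on a grid of $\theta$'s, yields
$$\sum_i\{\sigma_i-\sigma_\theta(U_i)\}V_i\prec\Big(\sum_i\sup_\theta V_i^2\Big)^{1/2}+1\prec h^{-1/2}.$$
By (10) and (5),
$$\sum_i\sigma_\theta(U_i)V_i=\int\sigma_\theta\tilde G\,d\nu+n\int\sigma_\theta\tilde Gf_\theta\,du+O_\prec(\pi_n).$$
We have $|\tilde G|+h|\tilde G'|\prec N^{-1/2}$. Applying (T2) on $O_\prec(h^{-1})$ intervals of length $h$ bounds the first integral by $O_\prec(h^{-1})$.

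The second integral equals $\int\phi\,d\nu$, where
$$\phi(y)=\bar\sigma(y)-\int K_{vy}\bar\sigma(v)\frac{nf_\theta(v)}{\bar S(v)}\,dv,\qquad \bar\sigma(v)=\frac n{\bar S(v)}\int K_{uv}\sigma_\theta(u)f_\theta(u)\,du.$$
Both terms of $\phi$ equal $\sigma_\theta(y)+O_\prec(h^2+N^{-1})$, so $\phi\prec h^2+N^{-1}$. By (T1), $\int\phi\,d\nu\prec\sqrt n\,h^2+h^{-1/2}\prec\pi_n$. □

Since $\rho_\tau(\varepsilon_i)=\sigma_i\eta_i$, we can write
$$R=\sum_i\sigma_i\eta_i+h^2R_1+R_2,\qquad R_1=\sum_i\eta_i\sigma_iq_\theta(U_i),\qquad R_2=\sum_i\eta_i\sigma_iV_i.$$
Put $m_n=n^{\max(1/\alpha-1,0)}$ and $A_n=nh\gamma_n=n^{1/\alpha}(nh)^{-1/2}$. Note that
$$n^{1/\alpha-1}h^2\ll\gamma_n,\qquad\text{and}\qquad m_n\pi_n\ll A_n\ \text{ if }\alpha\le1.\tag{11}$$

**Lemma 5** *Assume A.1, A.2, A.5 and $P(\eta>t)=O(t^{-\alpha})$ with $0<\alpha<2$. Then*
$$\nabla^kR_1\prec nm_n,\qquad h^k\nabla^kR_2\prec A_n+\pi_n.$$
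*For any deterministic $t\in[1,n^{1/\alpha}\log n]$,*
$$\sum_i\eta_iI(\eta_i\le t)\sigma_iV_i\prec t^{1-\alpha/2}h^{-1/2}+m_n\pi_n.\tag{12}$$

*Proof* With probability tending to one, $\max_i\eta_i\le n^{1/\alpha}\log n$. Also $E\{\eta I(\eta\le t)\}\prec m_n$. Hence $\sum_i\eta_i\prec nm_n$, which gives the bound on $R_1$.

Given the $X$'s, the mean of the sum in (12) is $O_\prec(m_n\pi_n)$ by Lemma 4. Now use symmetrization and the maximal inequality for Rademacher sums. The conditional expectation of the maximum of the centred sum over a grid of polynomial size is at most
$$C\Big[\log n\ E\{\eta^2I(\eta\le t)\}\sum_i\sup_\theta V_i^2\Big]^{1/2}\prec t^{1-\alpha/2}h^{-1/2}.$$
This proves (12). Taking the largest $t$ and applying (11) and (T3) gives the bound on $R_2$. □

Below we use the inequality of von Bahr and Esseen (1965): $E|\sum_i x_i|^{a}\le2\sum_i E|x_i|^{a}$ for independent centred $x_i$ and $1\le a\le2$.

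**Lemma 6** *Assume A.1–A.5 and tail index $\alpha\in(0,2)$. Then*
$$-n^{-1}\mathcal G^+\nabla R_2(\theta_0)=\gamma_n\mathcal S_n+O_\prec\{\pi_n/(nh)\},$$
*where $(\mathcal N_n,\mathcal S_n)$ has the limit described in Theorem 2(2).*

*Proof* Put $y_i=(nh^3)^{1/2}\sigma_i\nabla V_i(\theta_0)$. Let $\mu=E\eta$ if $\alpha>1$ and $\mu=0$ otherwise, and define
$$\mathcal S_n=-\mathcal G^+n^{-1/\alpha}\sum_i(\eta_i-\mu)y_i.$$
The third bound of Lemma 4 gives the stated identity, and also $n^{-1}\sum_iy_i\prec h^{3/2}$.

Let $P_0=I_p-\theta_0\theta_0^T$. Differentiating $G_i$ and using Lemma 4, we get
$$\nabla V_i(\theta_0)=\Theta_i+O_\prec(\bar N_i^{-1/2}+h^{-1}\bar N_i^{-1}),$$
where $\Theta_i$ is the sum
$$\frac1{hN_i}\sum_{l\ne i}H'\Big(\frac{U_i^0-U_l^0}h\Big)P_0(X_i-X_l)$$
centred given $X_i$.

Fix $\alpha'\in(\max(1,\alpha),2)$. By (5), the remainders multiplied by $(nh^3)^{1/2}$ have empirical $\alpha'$th moment $O_\prec\{h^{\alpha'}+(nh)^{\alpha'/2-1}\}$, which tends to zero. Moreover
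$$E(nh^3|\Theta_i|^2\mid X_i)\le C(1+|X_i|)^C/f(X_i),\qquad \int(1+|x|)^Cf^{1-\alpha'/2}\,dx<\infty.$$
Hence $n^{-1}\sum_i|y_i|^{\alpha'}=O_p(1)$ and $E|\Upsilon|^{\alpha'}<\infty$.

For fixed $k$, the windows around $U_1^0,\dots,U_k^0$ are eventually disjoint. Lindeberg's theorem given $X_1,\dots,X_k$ shows that $(y_1,\dots,y_k)$ converges in law to $(\Upsilon_1,\dots,\Upsilon_k)$.

Now split each $\eta_i$ at $\epsilon n^{1/\alpha}$. The larger values, divided by $n^{1/\alpha}$, converge to the Poisson points $(c_0/\Gamma_k)^{1/\alpha}$ that exceed $\epsilon$. Their labels are independent of the $X$'s. By exchangeability and the symmetry of $\Upsilon$, their contribution to $\mathcal S_n$ converges to the corresponding part of the series $\mathcal S$.

Consider the rest of $\mathcal S_n$, including the centring. Given the $X$'s, its mean is at most $C_\epsilon\log n\,|n^{-1}\sum_iy_i|=o_p(1)$. Its centred $\alpha'$th moment is at most $C\epsilon^{\alpha'-\alpha}n^{-1}\sum_i|y_i|^{\alpha'}$. Letting $\epsilon\to0$ gives $\mathcal S_n\to\mathcal S$ in law.

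Finally, condition on the $X$'s and on the larger values with their labels. This changes $O_p(1)$ terms of $\sum_i\psi_i\xi_i$ and shifts the mean of each other term by $O_\prec(1/n)$. So $\mathcal N_n$ keeps its normal limit conditionally, which proves independence. □

*Proof of Theorem 2* We may take $\alpha<2$. Write $r=|\hat\theta-\theta_0|$. From $L(\hat\theta)\le L(\theta_0)$ and Lemmas 2 and 5,
$$nr^2\prec\pi_n+A_n+nm_nh^2r.$$
Therefore, for every $\alpha$,
$$r\prec(\pi_n/n)^{1/2}+(h\gamma_n)^{1/2}+m_nh^2.\tag{13}$$

On the event $r\le h$,
$$-n^{-1}h^2\mathcal G^+\nabla R_1(\hat\theta)=h^2\beta+O_\prec(h^3+n^{1/\alpha-1}h^2).$$
For $\alpha\le1$ this is Lemma 5. For $\alpha>1$, use Lemma 5 to move from $\hat\theta$ to $\theta_0$, and then the von Bahr–Esseen inequality with an exponent close to $\alpha$.

Insert this and the bound on $\nabla^2R_2$ in (9). On the same event,
$$\hat\theta-\theta_0=n^{-1/2}\mathcal N_n+h^2\beta-n^{-1}\mathcal G^+\nabla R_2(\theta_0)+O_\prec\Big(\frac{\pi_n}{nh}+n^{1/\alpha-1}h^2+\frac{r\gamma_n+r^2}h\Big).\tag{14}$$

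If $\alpha>\alpha_2$, then $\gamma_n\ll h$. By (11), the right side of (13) is $\ll h$. Then (14) and Lemma 5 give $r\prec h^2+\gamma_n$, so the remainder in (14) is $o_p(n^{-1/2}+\gamma_n)$. Part (2) follows from Lemma 6. Part (1) follows from Lemma 5, since there $\gamma_n\ll n^{-1/2}$. □

*Proof of Theorem 3* Put $r_1=(h\gamma_n)^{1/2}$, $r_2=m_nh^2$ and $r_*=\min\{1,\max(r_1,r_2)\}$. Since $h\le Cr_1$, the quantity $r_*$ has the order of the rate in the theorem, and (13) gives $r\prec r_*$. It remains to prove $r\succ r_*$.

Suppose first that $\alpha=\alpha_2$, so that $r_*\asymp\gamma_n\asymp h$. On the event $r\le n^{-\epsilon}h$, (14) and Lemma 6 force $|\mathcal S_n|\le n^{-c}$ for some $c>0$. The probability of this tends to zero.

Now let $\alpha<\alpha_2$, so that $h\ll r_*$ and $m_n\pi_n\ll A_n=nr_1^2$. For small $\epsilon>0$, put
$$t_1=n^{-\epsilon}r_*,\qquad t_0=n^{-2\epsilon}r_*\gg h.$$
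Write $\mathcal C(t)=\{\theta:|\theta-\theta_0|\le t\}$ for a spherical cap. We show that, with probability tending to one, some point of $\mathcal C(t_1)$ has a smaller value of $L$ than every point of $\mathcal C(t_0)$. All the rates involved are powers of $n$, so the following two cases are exhaustive.

*Case 1: $r_1^2\ll r_2r_*$.* Then $\alpha<1$ and $r_*\le r_2$. The gradient of $q_\theta(\theta^Tx)$ at $\theta_0$ is $q_{\theta_0}'(u)P_0x$ plus a function of $u=\theta_0^Tx$. It is not identically zero, because $f_{\theta_0}''/f_{\theta_0}$ cannot be constant for a density on $\mathbb R$.

So some coordinate of $n^{-1/\alpha}\nabla R_1(\theta_0)$ has a nondegenerate stable limit, and $h^2|\nabla R_1(\theta_0)|\succ nr_2$. By Lemma 5, a step of length $t_1$ in the descent direction lowers $h^2R_1$ by an amount $\succ nr_2t_1$.

On $\mathcal C(t_0)$, $h^2R_1$ varies by only $O_\prec(nr_2t_0)$. On $\mathcal C(t_1)$, we have $|M|+|R_2|\prec nt_1^2+nr_1^2$. For small $\epsilon$, both bounds are $\ll nr_2t_1$. This settles Case 1.

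*Case 2: $r_2r_*=O(r_1^2)$.* Then $r_*=O(r_1)$. On $\mathcal C(t_1)$, Lemmas 2 and 5 show that $M$ and $h^2R_1$ vary by $O_\prec(n^{-c}A_n)$ for some $c>0$. It suffices to prove
$$\min_{\mathcal C(t_0)}R_2-\min_{\mathcal C(t_1)}R_2\succ A_n,\tag{15}$$
the left side being nonnegative.

Take $\iota>0$ much smaller than $\epsilon$. In what follows $C$ does not depend on $\iota$. Let $\mathcal I=\{i:\eta_i>n^{1/\alpha-\iota}\}$. This set is independent of the $X$'s. So, with probability tending to one:

- $1\le|\mathcal I|\le n^{C\iota}$;
- $f(X_i)\ge n^{-C\iota}$ for $i\in\mathcal I$;
- the values $U_i^0$, $i\in\mathcal I$, are at least $n^{-C\iota}$ apart.

Use (12) for the terms of $R_2$ outside $\mathcal I$, and the second bound of Lemma 4 for those inside. For some $c>0$,
$$R_2(\theta)=\sum_{l\notin\mathcal I}\{\phi_\theta(X_l)-E\phi_\theta\}+O_\prec(n^{-c}A_n),$$
where
$$\phi_\theta(x)=\sum_{i\in\mathcal I}\frac{\eta_i\sigma_i}{N_i}H\Big\{\frac{\theta^T(X_i-x)}h\Big\}.$$
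Here and below we condition on all the $\eta_i$ and on $X_i$, $i\in\mathcal I$. The remaining $X_l$ are still i.i.d.

For $\theta\in\mathcal C(t_1)$, the terms of $\phi_\theta$ are supported on disjoint slabs. The centred sum therefore has variance $v\{1+o(1)\}$, uniformly in $\theta$, where
$$v=\int H^2\sum_{i\in\mathcal I}\frac{\eta_i^2\sigma_i^2}{nhf_{\theta_0}(U_i^0)}\succ A_n^2.$$
Its terms are bounded by $v^{1/2}n^{C\iota}(nh)^{-1/2}$. Two slabs of width $4h$ with normals $\theta$ and $\theta'$ have joint probability at most $Ch^2/|\theta-\theta'|$. So the correlation between the sums at $\theta$ and $\theta'$ is at most $n^{C\iota}h/|\theta-\theta'|$ in absolute value.

Cover $\mathcal C(t_0)$ by a net of mesh $n^{-\iota}h$. By Lemma 5, moving to the net changes $R_2$ by $O_\prec(n^{-\iota}A_n)$. Bernstein's inequality and a union bound give, with probability tending to one,
$$\min_{\mathcal C(t_0)}R_2\ge-\{2v(p-1)\log(n^{2\iota}t_0/h)\}^{1/2}.\tag{16}$$

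In $\mathcal C(t_1)$, choose $J\asymp(n^{-C\iota}t_1/h)^{p-1}$ points whose pairwise correlations are uniformly $o(1)$. We use Proposition 2.1 of Chernozhukov et al. (2017) in the following form. Let $n$ independent centred vectors in $\mathbb R^J$ have coordinates of unit variance bounded by $B_n$. Then, on every rectangle, the law of their sum divided by $\sqrt n$ is within $C\{B_n^2\log^7(Jn)/n\}^{1/6}$ of the normal law with the same covariance.

Here $B_n=n^{C\iota}h^{-1/2}$, so this error tends to zero. By Slepian's comparison with an equicorrelated vector, the minimum of the normal vector is at most $-\{1-o_p(1)\}(2\log J)^{1/2}$. After enlarging $C$, we get with probability tending to one
$$\min_{\mathcal C(t_1)}R_2\le-\{2v(p-1)\log(n^{-C\iota}t_1/h)\}^{1/2}.\tag{17}$$
Since $t_1/t_0=n^\epsilon$, (16) and (17) imply (15) once $\iota$ is small enough. □

*Proof of Theorem 4* Let $\Pi$ be the coordinate projection on $\mathcal A$, and put $\mathcal G_{\mathcal A}=\Pi\mathcal G\Pi$. Restricting the proof of Theorem 1 to vectors supported on $\mathcal A$ gives
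$$D:=\tilde\theta_{\mathcal F}-\tilde\theta_{\mathcal A}=n^{-1}(\mathcal G^+-\mathcal G_{\mathcal A}^+)\sum_i\psi_i\xi_i+o_p(n^{-1/2}).$$
The function $M$ is Lipschitz. Integrating the derivative bound of Lemma 3 in both directions along the arc between the two estimators shows that $M$ changes by $O_p(1)$. By Lemma 5, $R_2$ changes by $o_p(1)$.

The expansion of $\nabla R_1$ in the proof of Theorem 2 then gives
$$L(\tilde\theta_{\mathcal F})-L(\tilde\theta_{\mathcal A})=-nh^2\beta^T\mathcal GD+o_p(\sqrt n\,h^2).$$
The vector $(\mathcal G^+-\mathcal G_{\mathcal A}^+)\mathcal G\beta=\beta-\mathcal G_{\mathcal A}^+\mathcal G\beta$ is orthogonal to $\theta_0$. It is nonzero, because its second term is supported on $\mathcal A$ and $\beta$ is not. Hence $\sqrt n\,\beta^T\mathcal GD$ has a nondegenerate centred normal limit.

At both estimators $L/n\to E\rho_\tau(\varepsilon)>0$ in probability. The difference of the logarithms thus has order $n^{-1/2}h^2$, which dominates $\log n/n$, and its sign is asymptotically symmetric.

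For $L^*$ only $M$ changes. The difference of the logarithms is then $O_p(1/n)$, and the penalty decides. □

## References

Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability*, 45, 2309–2352.

Fertl, L., Bura, E. (2022). Conditional variance estimator for sufficient dimension reduction. *Bernoulli*, 28, 1862–1891.

Jones, M. C., Davies, S. J., Park, B. U. (1994). Versions of kernel-type regression estimators. *Journal of the American Statistical Association*, 89, 825–832.

Jones, M. C., Linton, O., Nielsen, J. P. (1995). A simple bias reduction method for density estimation. *Biometrika*, 82, 327–338.

Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, 28, 730–768.

LePage, R., Woodroofe, M., Zinn, J. (1981). Convergence to a stable distribution via order statistics. *The Annals of Probability*, 9, 624–632.

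Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association*, 87, 1025–1039.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, 44, 1234–1268.

von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36, 299–303.

Wu, T., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, 101, 1607–1621.

Xia, Y. (2006). Asymptotic distributions for two estimators of the single-index model. *Econometric Theory*, 22, 1112–1137.

Xia, Y., Tong, H., Li, W. K., Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society Series B*, 64, 363–410.

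Xu, J., Jia, Y., Chen, Y., Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Zhao, W., Zhang, R., Lv, Y., Liu, J. (2017a). Quantile regression and variable selection of single-index coefficient model. *Annals of the Institute of Statistical Mathematics*, 69, 761–789.

Zhao, W., Lian, H., Liang, H. (2017b). Quantile regression for the single-index coefficient model. *Bernoulli*, 23, 1997–2027.
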